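# The Price of Unsigned Similarities in Underspecified Instrument Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

With fewer instruments than treatments, linear instrumental variable experiments identify the projection of the causal effect onto the span of the instruments used. Ailer, Hartford and Kilbertus (2023) select these instruments from pairwise similarities, for which they take absolute cosines. We ask what it costs to discard the signs. For a pool of rank $r$, signed cosines lead to a spanning set of $r$ instruments. We show that with absolute cosines the worst-case number is exactly $r(r-1)/2$ for every $r\ge3$. An efficient non-adaptive rule attains it, and no adaptive rule does better. We then ask only that every instrument in the pool have a projection longer than $\eta$ onto the instrumented subspace. The optimal budget jumps twice. At $\eta\asymp r^{-1/4}$ it jumps from $\Theta(r)$ to $\Theta(r^{3/2})$, and at $\eta\asymp r^{-1/6}$ from $O(r^{5/3})$ to $\Theta(r^2)$. In particular, it can take quadratically many instruments to see any effect at all, even when one available instrument is almost parallel to the causal effect.

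## 1 Introduction

**Motivation.** Suppose we want the effect $\beta$ of a transcriptome on a phenotype, and can perturb the transcriptome only through drugs. Each drug is an instrumental variable (IV) that moves the treatment in one direction. Ailer et al. (2023) show that separate experiments can be combined to recover the projection of $\beta$ onto the span of these directions, the *instrumented subspace*. A large drug library may act through only $r$ pathways, so that $r$ well-chosen drugs reveal as much as all of them.

The direction of a drug is unknown until it has been tested. Ailer et al. therefore select by pairwise similarities in $[0,1]$, modelled as absolute cosines between directions. Taking absolute values looks harmless, since the sign of a direction depends only on how the instrument is coded. However, products of signs around cycles do not depend on the coding, and they affect which instruments are linearly dependent.

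For example, consider $r$ genes and one drug for each pair of genes. Every drug moves its two genes by equal amounts in opposite directions, except for one, which moves both the same way. If the phenotype depends on total expression, only the exceptional drug has an effect. Yet the similarity matrix is the same whichever of the $\binom r2$ drugs is exceptional.

**Main goal and contributions.** This leads to our question: *How many instruments must be randomized to instrument a pool of rank $r$, fully or in part, when only their unsigned similarities are known in advance?* Our contributions are as follows.

- We derive a lower bound on the instrumented part of an untested instrument that can be computed from similarities alone. Greedy selection by this certificate has guarantees independent of the size of the pool and the dimension of the treatment.
- We prove that full identification costs exactly $\binom r2$ instruments. Thus the example above is a worst case.
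- We show that the cost of instrumenting more than a length $\eta$ of every normalized instrument has three regimes, and we locate both transitions. The constant in our linear regime is optimal to within $0.05\%$.
- We prove all lower bounds for adaptive, randomized rules that know $\|\beta\|$ and have unlimited samples.

| Target | Signed cosines | Absolute cosines |
|---|---|---|
| $r\eta^4\le4-\varepsilon$ | $r$ | $\Theta_\varepsilon(r)$ |
| $3r^{-1/4}\le\eta\le\frac34r^{-1/6}$ | $r$ | $\Omega(r^{3/2})$ and $O(\eta^2r^2)$ |
| $2r^{-1/6}\le\eta<1$ | $r$ | $\Theta(r^2)$ |
| full identification | $r$ | $\binom r2$ |

The two bounds in the second row match when $\eta\asymp r^{-1/4}$. We do not determine the order in the rest of that row.

**Related work.** Ailer et al. (2023) evaluate their selection rule by simulation and give no bound on the number of instruments it uses. Later work on indirect experiments targets functionals of nonlinear effects (Ailer et al., 2024) or the allocation of samples (Chandak et al., 2024; Zhao et al., 2024). Subset selection and barycentric spanners (Avron & Boutsidis, 2013; Awerbuch & Kleinberg, 2008) assume access to the vectors themselves. We know of no earlier analysis of selection from unsigned inner products.

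Our upper bounds use the lift $a\mapsto aa^\top$, which underlies Gerzon's bound for equiangular lines (Lemmens & Seidel, 1973) and bounds on signless rank (Goucha & Gouveia, 2019, Lemma 2.3). It shows immediately that $\binom{r+1}2$ instruments suffice, and we regard this as the previously available bound. The closest technique to ours is that of Balla (2021), who projects matrices onto the span of the lifts to bound the top eigenvalue of an equiangular system. Here the similarities are arbitrary and the system must be selected. Our rule combines the criteria of pivoted Cholesky factorization (Harbrecht et al., 2012) and kernel herding (Chen et al., 2010).

Our lower bounds start from known configurations: root systems viewed as signed graphs (Zaslavsky, 1981), the equiangular lines of de Caen (2000), and the strongly regular graphs of Denniston (1969) and Davis et al. (2023). What we add is a way to hide an instrument in each of them.

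## 2 Background and Problem Setting

We use the linear model of Ailer et al.,
$$X=Z\alpha+\epsilon_X,\qquad Y=X\beta+\epsilon_Y,$$
with $\alpha\in\mathbb R^{N\times d_x}$ and possibly dependent noise terms $\epsilon_X,\epsilon_Y$. An experiment sets some coordinates of $Z$ to independent Rademacher variables, independent of the noise, and the others to zero. The rows $\alpha_i$ are nonzero. We call the unit vectors $a_i=\alpha_i^\top/\|\alpha_i\|$ the *pool* and put
$$\mathrm{sim}_{ij}=|\langle a_i,a_j\rangle|.$$

Selection can save instruments without shrinking the instrumented subspace only if the pool is redundant. We therefore replace the full rank assumption of Ailer et al. by a known bound $\operatorname{rk}(\alpha)\le r$, where $3\le r\le d_x$. Apart from this, $N$ and $d_x$ are arbitrary.

For $S\subseteq[N]$, let $P_S$ be the orthogonal projection onto $\operatorname{span}\{a_j:j\in S\}$, and write $P_\alpha=P_{[N]}$. Randomizing instrument $j$ identifies $\alpha_j=\mathbb E[Z_jX]$ and $\alpha_j\beta=\mathbb E[Z_jY]$. Hence using $S$ identifies $P_S\beta$, however $S$ is split into experiments.

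**Selection rules.** A *rule with budget $B$* receives $r$, the matrix $\mathrm{sim}$, the norm $\|\beta\|$ and the observational law of $(X,Y)$. It runs experiments one after another, sees the exact law of $(Z,X,Y)$ in each, and may use at most $B$ distinct instruments in total. The rules we construct use only $r$ and $\mathrm{sim}$.

**Coverage.** We measure the set $S$ of used instruments by its *coverage*
$$\kappa(S)=\min_{i\in[N]}\|P_Sa_i\|.$$
It has three interpretations.

**(C1)** *Identification.* We have $\kappa(S)=1$ if and only if $P_S=P_\alpha$.

**(C2)** *Prediction.* If we predict the effect $\langle a_i,\beta\rangle$ of an instrument by $\langle a_i,P_S\beta\rangle$, the largest error over all $i$ and unit vectors $\beta$ is $\sqrt{1-\kappa(S)^2}$.

**(C3)** *Detection.* If some $a_i$ lies within distance $\eta$ of the line through $\beta$, the triangle inequality gives $\|P_S\beta\|\ge(\kappa(S)-\eta)\|\beta\|$.

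Let $B^*(r)$ be the least budget with which a deterministic rule guarantees $\kappa(S)=1$ on all instances of rank at most $r$. For $0\le\eta<1$, define $B^*(r,\eta)$ likewise with the requirement $\kappa(S)>\eta$. An orthonormal pool shows that
$$r\le B^*(r,\eta)\le B^*(r).$$
With signed cosines both numbers would equal $r$, since a basis can be read off the Gram matrix.

Section 3 constructs the certificate, and Section 4 derives the upper bounds from it. Section 5 proves the lower bounds and collects the results in Theorem 8.

## 3 A Certificate from Unsigned Similarities

With one instrument per round, the gain function of Ailer et al. selects the unused $i$ that minimizes $\sum_{j\in S}\mathrm{sim}_{ij}$. This rule has no guarantee in terms of $r$. Take $m$ copies of $e_1$, $m$ copies of $e_2$, the vector $a=(1,1,1)/\sqrt3$, and $\beta=e_3$. The gain does not distinguish between instruments in the first round, so suppose that $a$ is not chosen then. After $t$ copies have been used, $a$ has total similarity $t/\sqrt3$, while the less used coordinate vector has at most $t/2$. So $a$ is chosen last, and $P_S\beta=0$ for $2m$ rounds.

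We work with squared similarities instead. Identify an $r$-dimensional subspace containing the pool with $\mathbb R^r$, and set
$$\Phi_i=a_ia_i^\top,\qquad K_{ij}=\mathrm{sim}_{ij}^2=\langle\Phi_i,\Phi_j\rangle,\qquad M_S=\sum_{j\in S}\Phi_j,$$
where matrices carry the Frobenius inner product. For nonempty $S$ with $K_{SS}$ invertible, define
$$p_i(S)=K_{iS}K_{SS}^{-1}K_{Si},\qquad \sigma_i(S)=\sum_{j\in S}K_{ij},\qquad V(S)=\sum_{j,k\in S}K_{jk}-\frac{|S|^2}r.$$
Expanding the square gives $V(S)=\|M_S-\frac{|S|}rI\|_F^2\ge0$, which is the Welch bound. With eigenvalues in decreasing order, put
$$\Lambda(S)=\min\Big\{\frac{|S|}r+\sqrt{V(S)},\ \sum_{k\le\min(r,|S|)}\lambda_k(K_{SS})\Big\},$$
$$c_i(S)=\max\Big\{\sqrt{p_i(S)},\ \frac{\sigma_i(S)}{\Lambda(S)}\Big\}.$$
For $S=\emptyset$ we set all of these to zero. They depend only on $r$ and $\mathrm{sim}$.

**Proposition 1.** *For all $i$ and all such $S$, we have $c_i(S)\le\|P_Sa_i\|^2$.*

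*Proof.* Let $w=P_Sa_i$. Then $\langle\Phi_i,\Phi_j\rangle=\langle ww^\top,\Phi_j\rangle$ for $j\in S$, so $\Phi_i$ and $ww^\top$ have the same projection onto $\operatorname{span}\{\Phi_j:j\in S\}$. Its squared norm is $p_i(S)$, whence $p_i(S)\le\|w\|^4$.

Next, $\sigma_i(S)=w^\top M_Sw$, so it suffices to show $\lambda_1(M_S)\le\Lambda(S)$. The first bound in $\Lambda(S)$ follows from the formula for $V(S)$.

For the second, extend a top unit eigenvector $v_1$ of $M_S$ to an orthonormal basis $v_1,\dots,v_r$. The matrices $E_1=v_1v_1^\top$ and $E_k=(v_1v_k^\top+v_kv_1^\top)/\sqrt2$ for $2\le k\le r$ are orthonormal. With $x_j=\langle v_1,a_j\rangle$,
$$\sum_{k=1}^r\sum_{j\in S}\langle E_k,\Phi_j\rangle^2=\sum_{j\in S}\big(x_j^4+2x_j^2(1-x_j^2)\big)\ge\sum_{j\in S}x_j^2=\lambda_1(M_S).$$
By Ky Fan's maximum principle, the left side is at most the sum of the $r$ largest eigenvalues of the operator $E\mapsto\sum_{j\in S}\langle E,\Phi_j\rangle\Phi_j$. Its nonzero eigenvalues are those of $K_{SS}$. ∎

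## 4 Certified Selection of Instruments

We always add the instrument with the weakest certificate. The whole set is computed before any experiment is run, so it can be split into batches of whatever size the laboratory allows.

> **Algorithm 1** Certified instrument selection
>
> **Require:** rank bound $r$, similarities $\mathrm{sim}$, budget $B$
>
> 1. Set $S\leftarrow\emptyset$.
> 2. While $|S|<B$ and $\min_ic_i(S)<1$, add a minimizer of $c_i(S)$ to $S$.
> 3. Return $S$.

Adding $i$ multiplies $\det K_{SS}$ by the Schur complement $1-p_i(S)>0$. Thus $K_{SS}$ stays invertible and no instrument is chosen twice. Each step needs only linear algebra with $K_{SS}$ and one pass over the pool.

### 4.1 Partial Coverage

Let $S_t$ consist of the first $t$ choices. Suppose the output has $\kappa(S)\le\eta<1$. By Proposition 1, some instrument had certificate at most $\eta^2$ throughout the run. Hence $|S|=B$, and for each $t<B$ the instrument $i$ added to $S_t$ satisfies
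$$p_i(S_t)\le\eta^4,\qquad\sigma_i(S_t)\le\eta^2\Lambda(S_t).\tag{1}$$
Each of the two bounds in $\Lambda$ limits how long this can continue.

**Proposition 2.** *Let $\gamma=1-\eta^2-r\eta^4/4$ be positive. If $B+4\ge e^{5/\gamma}(r+4)$, then Algorithm 1 returns a set with $\kappa(S)>\eta$.*

*Proof.* Suppose not. Write $V_t=V(S_t)$ and note that $B>r$. We have $V_{t+1}=V_t+1+2\sigma_i(S_t)-(2t+1)/r$. So (1) and the first bound in $\Lambda$ give
$$V_{t+1}\le V_t+1+2\eta^2\sqrt{V_t}-\frac{2t}r(1-\eta^2).\tag{2}$$
In particular $V_{t+1}\le(\sqrt{V_t}+\eta^2)^2+1$, and induction yields $\sqrt{V_t}\le\sqrt t+\eta^2t$. Since $\gamma>0$ implies $\eta^2<2/\sqrt r$, we obtain $V_r\le9r$.

For $t\ge r$, insert $2\eta^2\sqrt{V_t}\le2V_t/t+\eta^4t/2$ into (2) to get
$$V_{t+1}\le\frac{t+2}tV_t+1-\frac{2\gamma t}r.$$
Put $U_t=V_t/(t(t+1))$. Dividing by $(t+1)(t+2)$ and using $t(t+4)\ge(t+1)(t+2)$, we find
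$$U_{t+1}\le U_t+\frac1{(t+1)(t+2)}-\frac{2\gamma}{r(t+4)}.$$
Sum over $r\le t<B$. As $U_r\le9/(r+1)$,
$$0\le U_B<\frac{10}r-\frac{2\gamma}r\log\frac{B+4}{r+4}\le0,$$
a contradiction. ∎

For larger $\eta$, one large eigenvalue of $M_S$ can defeat this argument. We then control that eigenvalue through the determinant of $K_{SS}$.

**Proposition 3.** *Let $\eta\le\frac34r^{-1/6}$. If $B>2r+6\eta^2r^2$, then Algorithm 1 returns a set with $\kappa(S)>\eta$.*

*Proof.* Suppose not. The matrix $K_{S_tS_t}$ has trace $t$ and, by (1), determinant at least $(1-\eta^4)^t$. Since $r\ge3$, we have $\eta^4<1/6$. Its eigenvalues therefore satisfy
$$\sum_{k=1}^t(\lambda_k-1-\log\lambda_k)\le-t\log(1-\eta^4)\le\tfrac65\eta^4t.$$
Every summand is nonnegative and at least $\lambda_k/2-\log2$. Keeping the terms with $k\le r$ gives
$$\Lambda(S_t)\le2r\log2+\tfrac{12}5\eta^4t.$$
Now $V(S)\ge0$ and (1) imply
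$$\frac{B^2}r\le\sum_{j,k\in S}K_{jk}\le B+2\eta^2\sum_{t<B}\Lambda(S_t)\le B+3\eta^2rB+\tfrac{12}5\eta^6B^2.$$
Since $\frac{12}5r\eta^6\le\frac{12}5(\frac34)^6<\frac12$, this gives $B\le2r+6\eta^2r^2$, a contradiction. ∎

### 4.2 Full Identification

The symmetric matrices on a hyperplane of $\mathbb R^r$ form a space of dimension $\binom r2$. So any $\binom r2+1$ instruments with independent lifts span $\mathbb R^r$. To reach the exact optimum, we show that the similarities always reveal one of them that is not needed.

**Proposition 4.** *Let $D=\binom r2$, and let $T$ be the output of Algorithm 1 with budget $D+1$. If $|T|\le D$, put $S=T$. Otherwise put $S=T\setminus\{i\}$, where $i$ indexes a smallest entry of $y=K_{TT}^{-1}\mathbf 1$. Then $|S|\le D$ and $\kappa(S)=1$.*

*Proof.* If $|T|\le D$, the loop ended because no certificate was below $1$, and Proposition 1 applies.

Let $|T|=D+1$, and suppose that $H=\operatorname{span}\{a_j:j\in S\}$ is a proper subspace of $\mathbb R^r$. The $D$ independent matrices $\Phi_j$, $j\in S$, lie in the space $\operatorname{Sym}(H)$ of symmetric matrices with range in $H$. Hence $\dim H=r-1$ and they form a basis of $\operatorname{Sym}(H)$. Since $\Phi_i$ is independent of them, $a_i\notin H$.

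Put $w=P_Sa_i$, $\omega=\|w\|^2<1$ and $R=\Phi_i-ww^\top$. Then
$$R\perp\operatorname{Sym}(H),\qquad\operatorname{tr}R=1-\omega,\qquad\|R\|_F^2=1-\omega^2.$$
We project $I$ onto $\operatorname{span}\{\Phi_j:j\in T\}=\operatorname{Sym}(H)\oplus\mathbb RR$ in two ways. Since $\langle I,\Phi_j\rangle=1$ for all $j$,
$$\sum_{j\in T}y_j\Phi_j=P_S+\frac R{1+\omega}.$$
Comparing coefficients of $\Phi_i$ gives $y_i=1/(1+\omega)>1/2$. Taking traces and using the minimality of $y_i$ gives
$$(D+1)y_i\le\sum_{j\in T}y_j=r-1+\frac{1-\omega}{1+\omega}=r-2+2y_i.$$
As $D-1=(r-2)(r+1)/2$, we get $y_i\le2/(r+1)\le1/2$, a contradiction. ∎

**Stability.** A spanning set may be badly conditioned, and real pools have only approximately low rank. With $r$ more instruments, the maximum-volume argument of Awerbuch & Kleinberg (2008), applied to the lifts, addresses both issues. We make no efficiency claim for this variant.

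**Proposition 5.** *Let $K'$ be the squared similarity matrix of a pool of rank at most $r$. Let $S$ maximize $\det K'_{SS}$ among sets of size $\operatorname{rk}(K')\le\binom{r+1}2$. Consider a pool of any rank with $\max_{i,j}|K_{ij}-K'_{ij}|\le\delta$. Each of its instruments can be written as*
$$a_i=\sum_{j\in S}x_ja_j+\nu,\qquad\|x\|_2\le1,\qquad\|\nu\|\le r\delta^{1/4}.$$

*Proof.* In the first pool, write $\Phi_i'=\sum_{j\in S}z_j\Phi_j'$. Replacing $j$ by $i$ multiplies the Gram determinant by $z_j^2$, so $|z_j|\le1$. The vector $\zeta=e_i-\sum_jz_je_j$ satisfies $\zeta^\top K'\zeta=0$ and $\|\zeta\|_1\le r^2$. In the second pool, therefore,
$$\Big\|\Phi_i-\sum_jz_j\Phi_j\Big\|_F^2=\zeta^\top K\zeta\le\delta r^4.$$
This gives $a_ia_i^\top\preceq M_S+r^2\sqrt\delta\,I=LL^\top$, where $L$ has the columns $a_j$, $j\in S$, followed by those of $r\delta^{1/4}I$. The inequality $a_ia_i^\top\preceq LL^\top$ says exactly that $a_i$ lies in the image of the unit ball under $L$. ∎

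For $\delta=0$, suppose the effects $\langle a_j,\beta\rangle$, $j\in S$, are estimated independently with equal variance. Given the weights $x$, the effect of every untested instrument is then estimated with at most that variance.

## 5 Lower Bounds for Adaptive Selection

### 5.1 Hiding One Instrument

A *decoy system* of size $N$ and level $\eta<1$ for rank $r$ consists of unit vectors $b_1,\dots,b_N\in\mathbb R^{r-1}$ and vectors $w_1,\dots,w_N\in\mathbb R^{r-1}$ with
$$\|w_i\|\le\eta,\qquad|\langle w_i,b_j\rangle|=|\langle b_i,b_j\rangle|\quad\text{for all }i\ne j.\tag{3}$$
The short vector $w_i$ imitates $b_i$. The length it saves can point in a new direction without changing any similarity.

**Proposition 6.** *Suppose such a system exists, and fix a possibly randomized rule with budget $B$. Then there are two instances with a common pool of rank at most $r$ and with effects $\beta=\pm u$, $\|u\|=1$, such that:*

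1. *$u$ lies in the span of the pool, and one instrument is within distance $\eta$ of the line through $u$.*
2. *With probability at least $1-B/N$, the rule ends with $P_S\beta=0$ and $\kappa(S)\le\eta$.*
3. *Every estimate based on the run has $\mathbb E\|\hat\beta-\beta\|^2\ge1-B/N$ on one of the two instances.*

*In particular, $B^*(r,\eta)\ge N$.*

*Proof.* Replace each $w_i$ by its projection onto $\operatorname{span}\{b_j:j\ne i\}$, which preserves (3). Let $u\in\mathbb R^r\subseteq\mathbb R^{d_x}$ be a unit vector orthogonal to $\mathbb R^{r-1}$. Let pool $0$ have the rows $b_1,\dots,b_N$. Obtain pool $i$ from it by replacing $b_i$ with
$$w_i+\sqrt{1-\|w_i\|^2}\,u.$$
All these pools have the same similarities, and every pool $i\ge1$ satisfies the first claim.

Let $\epsilon_X$ and $\xi$ be independent standard Gaussians, and put $\epsilon_Y=\xi-\epsilon_X\beta$. Then $Y=Z\alpha\beta+\xi$. In pool $i$, any experiment that omits instrument $i$ has the same law as in pool $0$, for either sign of $\beta$. The same is true of the observational data.

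Run the rule on pool $0$. Since it uses at most $B$ instruments, some $i$ is used with probability at most $B/N$. Now run it on pool $i$ with the same internal randomness. Whenever the run on pool $0$ omits $i$, the runs for $\beta=u$ and $\beta=-u$ coincide with it.

On that event all used instruments lie in $\mathbb R^{r-1}$, which proves the second claim. The estimate is also the same for both signs, and $\frac12(\|\hat\beta-u\|^2+\|\hat\beta+u\|^2)\ge1$ proves the third. ∎

### 5.2 Three Decoy Systems

We use two published existence results.

**(E1)** For $m=4^t$ with $t\ge1$, the space $\mathbb R^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm m^{-1/2}$ (Calderbank et al., 1997).

**(E2)** Put $n=q/h$ and $s=qn-q+n$. There is a graph on $q^3$ vertices, regular of degree $k=(q-1)s$, in which adjacent vertices have $q-n+s(n-2)$ common neighbours and nonadjacent vertices have $s(n-1)$. This holds for $h=4$, $q=2^t$, $t\ge3$ (Denniston, 1969), and for $h=7$, $q=7^t$, $t\ge2$ (Davis et al., 2023, Theorem 5.2).

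**Proposition 7.** *The following decoy systems exist.*

*(a) For every rank $r\ge3$, one of size $\binom r2$ and level $\sqrt{1-2/r}$.*

*(b) For every rank $r>64$, one of size at least $r^2/128$ and level $2r^{-1/6}$.*

*(c) For $h$ and large $q$ as in (E2), one of size $q^3$ for a rank $r_q\sim(h-1)q^2$, with level $\eta_q$ satisfying*
$$r_q\eta_q^4\longrightarrow\frac{h^4}{4(h-1)(h-2)^2}\qquad(q\to\infty).$$

*Proof.* (a) In the hyperplane $\mathbf 1^\perp\subset\mathbb R^r$, take for $j<l$
$$b_{jl}=\frac{e_j-e_l}{\sqrt2},\qquad w_{jl}=\frac{e_j+e_l-\frac2r\mathbf 1}{\sqrt2}.$$
For two distinct pairs, both inner products in (3) have absolute value $1/2$ if the pairs share an index, and $0$ otherwise. Also $\|w_{jl}\|^2=1-2/r$.

(b) Let $m$ be the largest power of $4$ with $m\le r/2$, so that $m>r/8$. We first build equiangular lines as in de Caen (2000) and Greaves et al. (2016). Take $m/2$ bases from (E1), append $m^{-1/4}e_l\in\mathbb R^{m/2}$ to each vector of the $l$-th basis, and normalize. This gives $m^2/2>r^2/128$ unit vectors $x_i\in\mathbb R^{3m/2}$ with
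$$\langle x_i,x_j\rangle=\mu\tau_{ij}\quad(i\ne j),\qquad\tau_{ij}=\pm1,\qquad\mu=\frac1{\sqrt m+1}.$$

Now add one coordinate. With $z=(\mu^4/2)^{1/6}$, set
$$b_i=\frac{(z,\ x_i)}{\sqrt{1+z^2}},\qquad w_i=\frac{(\mu/z,\ z^2x_i/\mu)}{\sqrt{1+z^2}}.$$
These vectors lie in dimension $3m/2+1\le r-1$. For $i\ne j$,
$$(1+z^2)\langle w_i,b_j\rangle=\mu+z^2\tau_{ij}=\tau_{ij}(z^2+\mu\tau_{ij})=\tau_{ij}(1+z^2)\langle b_i,b_j\rangle.$$
Finally,
$$\|w_i\|^6\le\Big(\frac{\mu^2}{z^2}+\frac{z^4}{\mu^2}\Big)^3=\frac{27}4\mu^2<\frac{54}r<\big(2r^{-1/6}\big)^6.$$

(c) Let $A$ be the adjacency matrix of the graph in (E2), and put $\theta=q-n$. Counting common neighbours shows that $A^2=(\theta-s)A+\theta sI$ on $\mathbf 1^\perp$. The eigenvalues there are thus $\theta$ and $-s$. From $\operatorname{tr}A=0$, the multiplicity of $-s$ is
$$g=\frac{k+(q^3-1)\theta}{\theta+s}=(q-1)\big((h-1)q+h\big).$$

Put $\mu=1/(2\theta+1)$ and $\ell=q^3-2k+2\theta$. Since $k<q^3/h$, we have $\ell>0$. The matrix
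$$G=\mu\,(2\theta I-2A+\mathbf 1\mathbf 1^\top)$$
has unit diagonal and off-diagonal entries $\pm\mu$. Its eigenvalues are $\mu\ell$ on $\mathbf 1$, then $2\mu(\theta+s)$ with multiplicity $g$, and zero otherwise. It is therefore the Gram matrix of $q^3$ unit vectors $b_j\in\mathbb R^{g+1}$. Set $r_q=g+2$.

Let every $w_i$ equal $w=\ell^{-1}\sum_jb_j$. Then $\langle w,b_j\rangle=\mu$ for all $j$, so (3) holds with $\eta_q^2=\|w\|^2=\mu q^3/\ell$. The limit follows from
$$\mu\sim\frac h{2(h-1)q},\qquad\frac{q^3}\ell\to\frac h{h-2},\qquad r_q\sim(h-1)q^2.\qquad∎$$

### 5.3 Optimal Budgets

**Theorem 8.** *For every $r\ge3$,*
$$B^*(r)=\binom r2.$$
*For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all sufficiently large $r$:*

1. *If $r\eta^4\le4-\varepsilon$, then $r\le B^*(r,\eta)\le C_\varepsilon r$.*
2. *If $3r^{-1/4}\le\eta\le\frac34r^{-1/6}$, then $r^{3/2}/42\le B^*(r,\eta)\le7\eta^2r^2$.*
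3. *If $2r^{-1/6}\le\eta<1$, then $r^2/128\le B^*(r,\eta)\le\binom r2$.*

*Part 1 becomes false if $4$ is replaced by any number above $2401/600=4.0016\ldots$*

*Proof.* The value of $B^*(r)$ follows from Propositions 4, 6 and 7(a). Part 3 then follows from Propositions 6 and 7(b). Part 1 follows from Proposition 2, since $\gamma\ge\varepsilon/4-2/\sqrt r\ge\varepsilon/8$ for large $r$.

The upper bound in part 2 is Proposition 3 together with $2r+1\le\eta^2r^2$. For the lower bound, use Proposition 7(c) with $h=4$ and the largest $q=2^t$ such that $r_q\le r$. Then
$$r<r_{2q}=(4+o(1))r_q=(12+o(1))q^2.$$
Since $r_q\eta_q^4\to16/3$, for large $r$ we have $r\eta_q^4\le64/3+o(1)<3^4$ and $q^3\ge r^{3/2}/42$. Now apply Proposition 6.

For the last statement take $h=7$. Then $r_q\eta_q^4\to2401/600$, while $B^*(r_q,\eta_q)\ge q^3=\Omega(r_q^{3/2})$. ∎

By Proposition 6, a randomized rule that succeeds with probability $\pi$ still needs a $\pi$ fraction of each superlinear lower bound.

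Read as a function of the budget, the best guaranteed coverage has two plateaus. For suitable constants $c$ and $C$, it is $\Theta(r^{-1/4})$ for all budgets between $Cr$ and $cr^{3/2}$, and $\Theta(r^{-1/6})$ between $Cr^{5/3}$ and $cr^2$. It reaches $1$ at $\binom r2$. By (C2), the worst-case prediction error falls from $1-o(1)$ to zero within a constant factor of the budget.

The theorem also qualifies an observation of Ailer et al., that one instrument parallel to $\beta$ is enough for identification. In the pools built from Proposition 7(b), one instrument would recover $\beta$ with relative error at most $2r^{-1/6}$. Nevertheless, with $o(r^2)$ instruments no rule has asymptotically smaller worst-case squared error than the estimate $\hat\beta=0$.

## 6 Conclusion

Absolute cosines carry enough information to select a spanning set whose size does not depend on the size of the pool. In the worst case they multiply the required number of instruments by exactly $(r-1)/2$. Adaptivity and knowledge of $\|\beta\|$ do not lower this cost, and settling for any fixed positive coverage saves at most a constant factor. Where possible, it is therefore worth recording whether two similar perturbations act in the same or in opposite directions.

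Our results count instruments and not samples. They are worst-case statements, and a particular pool may be much easier, which the certificate of Proposition 1 can sometimes establish in advance. The exact value $\binom r2$ applies at every rank $r\ge3$, whereas the two transitions separate only at very large rank. The upper bounds assume accurate similarities, and Proposition 5 tolerates only polynomially small errors. Finally, the order of $B^*(r,\eta)$ between the two transitions remains open. Our upper bound there would be tight if decoy systems of size $\Omega(\eta^2r^2)$ exist throughout that range.
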